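\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\mon}{\triangleright}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Stability of Boolean and monotone convolutions]{Sharp Wasserstein stability of Boolean and monotone convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tensor and free convolutions are $1$-Lipschitz in each factor for the Wasserstein distances. We show that Boolean and monotone convolutions are not Lipschitz, and we determine their modulus of continuity up to constants. Suppose that the supports of the factors, the partial sums of their means and their total variance are uniformly bounded. Then a change of total size $\varepsilon$ in the factors, in the $p$-Wasserstein distance, produces a worst-case change of order $\varepsilon^{\min\{1/q,\,p/(p+2)\}}$ in the convolution, in the $q$-Wasserstein distance. This holds for all $1\leq p,q\leq\infty$ except $(p,q)=(\infty,1)$, where the order is $\varepsilon\log(1/\varepsilon)$. The constants do not depend on the number of factors. We also prove a Boolean law of rare events for compactly supported summands that are only approximately Bernoulli, with success probabilities at most $1/2$. The deviation from the Bernoulli model enters through a square root, which cannot be removed. The main estimate rests on a two-weight inequality for the Cauchy transform.
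\end{abstract}

\maketitle

\section{Introduction}
A standard way to approximate a convolution is to replace its factors one at a time and add up the errors. For the tensor convolution $*$ and the free convolution $\boxplus$, this is justified by the inequality
\begin{align}\label{eq:contraction}
d_{W^p}(\mu_1\circledast\cdots\circledast\mu_n,\ \nu_1\circledast\cdots\circledast\nu_n)
\leq\sum_{k=1}^n d_{W^p}(\mu_k,\nu_k),
\end{align}
where $d_{W^p}$ is the Wasserstein distance of order $p$. Gaxiola and Jaramillo \cite{GJ} use \eqref{eq:contraction} to prove quantitative laws of rare events and to extend them to summands that are only close to Bernoulli. Their Boolean law of rare events has a separate proof and is stated for exact Bernoulli summands only. This raises a question: what takes the place of \eqref{eq:contraction} for the Boolean convolution $\uplus$ and the monotone convolution $\mon$?\\

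\noindent The inequality itself is false for both, and the Boolean Poisson distribution $\frac12(\delta_0+\delta_2)$ already shows the reason. Convolving it with $(1-h^2)\delta_0+h^2\delta_2$, a measure at $d_{W^1}$-distance $2h^2$ from the neutral element $\delta_0$, splits its atom at $2$ into two atoms at $2\pm\sqrt2\,h$. A very small mass can thus displace a large one by resonance.\\

\noindent We measure the worst possible effect of this kind. Suppose that the supports of the factors, the partial sums of their means and their total variance are bounded. We prove that for $\circledast\in\{\uplus,\mon\}$ and $1\leq p<\infty$,
\begin{align}\label{eq:intro}
d_{W^{r}}(\mu_1\circledast\cdots\circledast\mu_n,\ \nu_1\circledast\cdots\circledast\nu_n)^{r}
\leq C\sum_{k=1}^n d_{W^p}(\mu_k,\nu_k),
\qquad r=1+\frac2p,
\end{align}
where $C$ depends on $p$ and on the bounds, but not on $n$. For $p=\infty$ the inequality fails by exactly one logarithm. Together with matching examples, this gives the order of the modulus of continuity between any two Wasserstein distances. For instance, the optimal H\"older exponent is $1/3$ for $d_{W^1}$ and $1/2$ for $d_{W^2}$.\\

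\noindent To prove \eqref{eq:intro}, we move the atoms of one Boolean factor and differentiate a test function along the motion. The derivative is controlled by the square of a Riesz potential of a signed measure, which records the interaction with the other factors. The eigenvalue equation gives a two-weight $L^2$ bound for the Cauchy transform of this measure. We test that bound on pieces of equal mass, which yields the critical exponent with no logarithmic loss. The monotone case is then reduced to the Boolean one.\\

\noindent\textit{Historical Overview}\\
Boolean convolution was introduced by Speicher and Woroudi \cite{SW}, and monotone convolution by Muraki \cite{Mu}. Their weak continuity is immediate from the transforms that define them. For free convolution, Bercovici and Voiculescu \cite{BeV} proved the analogues of \eqref{eq:contraction} in the L\'evy and Kolmogorov distances, and \eqref{eq:contraction} itself belongs to the theory of the non-commutative Wasserstein distance of Biane and Voiculescu \cite{BiV}.\\

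\noindent Quantitative work on $\uplus$ and $\mon$ has concentrated on limit theorems. Arizmendi, Banna and Tseng \cite{ABT} developed a Lindeberg method for centered summands with matching variances. Its error terms involve moments of the summands, not distances between them. Maejima and Sakuma \cite{MS} study the rate in the Boolean central limit theorem. The statement closest to our subject is Lemma 3.3 in the preprint of Jaramillo and Vazquez-Becerra \cite{JV}, where \eqref{eq:contraction} is asserted for $\uplus$ as well as for $*$ and $\boxplus$. The argument there takes the product state to be tracial, which a Boolean product generally is not, and the example above contradicts the Boolean case of that lemma. We make no claim about the other results of \cite{JV}. We know of no earlier determination of a modulus of continuity for either convolution.\\

\noindent Several of our tools come from elsewhere. The relation between these convolutions and rank-one perturbations is described by Hasebe \cite[Section 9]{Ha}. That rank-one perturbations produce two-weight bounds for the Cauchy transform goes back to Clark \cite{Cl} and was developed by Liaw and Treil \cite{LT}. The passage from smooth test functions to transport distances is due to Rio \cite{Ri}. The upper bound for $p=\infty$ is a direct application of a theorem of Aleksandrov and Peller \cite{AP1,AP2}.\\

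\noindent Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} states the convolution inequality (Theorem \ref{thm:ineq}), the modulus of continuity (Theorem \ref{thm:modulus}) and the Boolean law of rare events for general summands (Theorem \ref{thm:rare}). The proofs are in Section \ref{sec:proofs}, and three technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
We write $\mathcal{P}_c(\R)$ for the set of compactly supported probability measures, $m_j[\gamma]$ for the $j$-th moment of $\gamma$, and $\|\eta\|$ for the total variation of a signed measure $\eta$. From now on, $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{Boolean and monotone convolutions}
For $\gamma\in\mathcal{P}_c(\R)$, set
\[
G_\gamma(z):=\int\frac{\gamma(dx)}{z-x},\qquad F_\gamma:=\frac1{G_\gamma},\qquad K_\gamma(z):=z-F_\gamma(z).
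\]
There is a positive measure $\sigma_\gamma$ of mass $\Var[\gamma]$, carried by the convex hull of $\supp\gamma$, such that
\begin{align}\label{eq:nevanlinna}
K_\gamma(z)=m_1[\gamma]+\int\frac{\sigma_\gamma(dx)}{z-x}.
\end{align}
The two convolutions are defined by
\[
K_{\gamma\uplus\rho}=K_\gamma+K_\rho,\qquad F_{\gamma\mon\rho}=F_\gamma\circ F_\rho.
\]
Both are associative, commute with dilations, and add means and variances. The Boolean convolution is commutative. Since $G_{\delta_a\uplus\rho}=1/(F_\rho-a)$, we have
\begin{align}\label{eq:mixture}
\delta_a\mon\rho=\delta_a\uplus\rho,\qquad
\gamma\mon\rho=\int(\delta_a\uplus\rho)\,\gamma(da).
\end{align}
For a tuple $\bm\mu=(\mu_1,\dots,\mu_n)$ we put $\bm\mu^\circledast:=\mu_1\circledast\cdots\circledast\mu_n$, as in \cite{GJ}.

\subsection{Operator models}\label{sec:models}
We recall the standard models; see \cite{Fr}. The law of a bounded self-adjoint operator at a unit vector is its spectral measure at that vector. Let $A_k$ act on a Hilbert space $H_k$ and have law $\mu_k$ at $\Omega_k$.

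For the Boolean model, identify all the $\Omega_k$ with a single vector $\Omega$ and set
\[
H:=\mathbb{C}\Omega\oplus\bigoplus_{k=1}^n(H_k\ominus\mathbb{C}\Omega).
\]
Extend $A_k$ by zero on $H\ominus H_k$. Then $A_1+\cdots+A_n$ has law $\bm\mu^\uplus$ at $\Omega$. In particular, convolving with $\delta_a$ amounts to adding $a$ times the projection onto $\Omega$.

For the monotone model, let $P_k$ be the projection onto $\Omega_k$. The operator
\[
\sum_{k=1}^n I\otimes\cdots\otimes I\otimes A_k\otimes P_{k+1}\otimes\cdots\otimes P_n
\]
has law $\bm\mu^\mon$ at $\Omega_1\otimes\cdots\otimes\Omega_n$, by \eqref{eq:mixture} and induction.

We may take $H_k=L^2(0,1)$, $\Omega_k=1$, and let $A_k$ be multiplication by the quantile function of $\mu_k$. For two $n$-tuples $\bm\mu,\bm\nu$, either model then gives operators $X,Y$ with laws $\bm\mu^\circledast,\bm\nu^\circledast$ at the same vector, and
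\begin{align}\label{eq:norm}
\|X-Y\|\leq\sum_{k=1}^n d_{W^\infty}(\mu_k,\nu_k).
\end{align}

\subsection{Wasserstein and Zolotarev-type distances}
For $1\leq p\leq\infty$, the distance $d_{W^p}(\mu,\nu)$ is the infimum of $\|U-V\|_{L^p}$ over random variables $U,V$ with laws $\mu,\nu$. The quantile coupling attains it.

For finite $p$, the papers \cite{GJ,JV} use the non-commutative distance, in which $U,V$ are replaced by self-adjoint elements $a,b$ of a tracial $C^*$-probability space $(\mathcal A,\tau)$. On $\mathcal{P}_c(\R)$ the two distances are known to agree. Indeed, if $\gamma_s$ is the law of $a_s=a+s(b-a)$ and $p'$ is the conjugate exponent, then for smooth $f$,
\[
\Big|\frac{d}{ds}\int f\,d\gamma_s\Big|=\big|\tau[f'(a_s)(b-a)]\big|\leq\|f'\|_{L^{p'}(\gamma_s)}\|b-a\|_p.
\]
This gives $d_{W^p}(\gamma_0,\gamma_1)\leq\|b-a\|_p$, by Kantorovich duality if $p=1$ and by the continuity equation \cite[Theorem 8.3.1]{AGS} if $p>1$. Our results can therefore be read in either distance.

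\begin{definition}
Let $1<r\leq3$, and write $r=\ell+\alpha$ with $\ell\in\{1,2\}$ and $0<\alpha\leq1$. Let $\mathcal F_r$ be the set of smooth functions $f:\R\to\R$ such that
\[
\max_{1\leq j\leq\ell}\|f^{(j)}\|_\infty\leq1,\qquad
|f^{(\ell)}(x)-f^{(\ell)}(y)|\leq|x-y|^\alpha\quad(x,y\in\R).
\]
For $\mu,\nu\in\mathcal{P}_c(\R)$, define
\[
Z_r(\mu,\nu):=\sup_{f\in\mathcal F_r}\Big|\int f\,d\mu-\int f\,d\nu\Big|.
\]
\end{definition}
This is an inhomogeneous version of Zolotarev's distance. It satisfies the triangle inequality and $Z_r\leq d_{W^1}$.

\subsection{Divided differences}
The divided differences of a smooth function are given by the Hermite--Genocchi formula
\begin{align}\label{eq:HG}
f[x_0,\dots,x_j]=\frac1{j!}\,\E\big[f^{(j)}(\Lambda_0x_0+\cdots+\Lambda_jx_j)\big],
\end{align}
where $(\Lambda_0,\dots,\Lambda_j)$ is uniform on the standard simplex. For $x,y\neq t$,
\begin{align}\label{eq:dd}
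f[t,t,x]=\frac{f[t,x]-f'(t)}{x-t},\qquad
f[t,t,x,y]=\frac{f[x,y]-f[t,y]-f[x,t]+f[t,t]}{(x-t)(y-t)}.
\end{align}
For $f_z(x):=(z-x)^{-1}$ we have
\begin{align}\label{eq:ddres}
f_z[x_0,\dots,x_j]=\prod_{i=0}^j(z-x_i)^{-1}.
\end{align}

\section{Main results}\label{sec:main}
Since the inequalities below are not linear, a scale has to be fixed.

\begin{definition}
For $R>0$, let $\mathcal T_R$ be the set of tuples $\bm\mu=(\mu_1,\dots,\mu_n)$, of any length, of probability measures on $[-R,R]$ such that
\[
\max_{1\leq k\leq n}\Big|\sum_{j=1}^k m_1[\mu_j]\Big|\leq R,
\qquad
\sum_{k=1}^n\Var[\mu_k]\leq R^2.
\]
For two tuples of the same length, set $\Delta_p(\bm\mu,\bm\nu):=\sum_{k}d_{W^p}(\mu_k,\nu_k)$.
\end{definition}
This class contains the usual bounded triangular arrays. Measures on $[0,1]$ with total mean $\lambda$ form a tuple in $\mathcal T_{\max\{1,\lambda\}}$, and centered measures on $[-1,1]$ with total variance one form a tuple in $\mathcal T_1$.

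\subsection{The convolution inequality}

\begin{theorem}\label{thm:ineq}
Let $\circledast\in\{\uplus,\mon\}$, let $\bm\mu,\bm\nu\in\mathcal T_R$ be distinct tuples of the same length, and write $\Delta_p=\Delta_p(\bm\mu,\bm\nu)$. For $1\leq p<\infty$ and $r=1+2/p$,
\begin{align}\label{eq:main}
d_{W^r}(\bm\mu^\circledast,\bm\nu^\circledast)^r\leq Cp^2R^{2/p}\,\Delta_p.
\end{align}
At the endpoint $p=\infty$,
\begin{align}\label{eq:endpoint}
d_{W^1}(\bm\mu^\circledast,\bm\nu^\circledast)\leq C\,\Delta_\infty\log\Big(2+\frac R{\Delta_\infty}\Big).
\end{align}
The constant $C$ is absolute.
\end{theorem}

\subsection{The modulus of continuity}
For $1\leq p,q\leq\infty$, define
\[
\omega_{p,q}^\circledast(\varepsilon):=\sup\big\{d_{W^q}(\bm\mu^\circledast,\bm\nu^\circledast)\ ;\ \bm\mu,\bm\nu\in\mathcal T_1\text{ of the same length},\ \Delta_p(\bm\mu,\bm\nu)\leq\varepsilon\big\}.
\]
We read $1/q$ as $0$ when $q=\infty$, and $p/(p+2)$ as $1$ when $p=\infty$.

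\begin{theorem}\label{thm:modulus}
Let $\circledast\in\{\uplus,\mon\}$ and $1\leq p,q\leq\infty$. For $0<\varepsilon\leq1/2$,
\[
\omega_{p,q}^\circledast(\varepsilon)\asymp
\begin{cases}
\varepsilon^{\min\{1/q,\ p/(p+2)\}},&(p,q)\neq(\infty,1),\\[2pt]
\varepsilon\log(1/\varepsilon),&(p,q)=(\infty,1),
\end{cases}
\]
with implied constants depending only on $p$ and $q$. The lower bounds hold already for tuples of length two with $\mu_1=\nu_1=\delta_{1/2}$.
\end{theorem}

\begin{remark}
No pair $(p,q)$ admits a Lipschitz bound. On the diagonal $p=q$, which is the setting of \eqref{eq:contraction}, the exponent is $p/(p+2)$ for $p\leq2$ and $1/p$ for $p\geq2$. By the last assertion, the theorem also gives the modulus of continuity of the spectral measure of a fixed rank-one perturbation, as a function of the unperturbed spectral measure. We do not claim that the factor $p^2$ in \eqref{eq:main} is optimal.
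\end{remark}

\subsection{The Boolean law of rare events for general summands}
The Boolean Poisson distribution of intensity $\lambda$ is
\[
\Pi_\lambda^\uplus=\frac1{1+\lambda}\delta_0+\frac\lambda{1+\lambda}\delta_{1+\lambda}.
\]
Given $\mu_1,\dots,\mu_n\in\mathcal{P}_c(\R)$, set
\[
\theta_k:=\mu_k[\{1\}],\qquad\lambda:=\sum_{k=1}^n\theta_k,\qquad
e_j:=\sum_{k=1}^n\int_{\R\setminus\{0,1\}}|x|^j\,\mu_k(dx),\quad j=1,2.
\]
In the tensor and free cases, the mass outside $\{0,1\}$ adds at most $e_1$ to the Poisson approximation error \cite[Corollary 3.3]{GJ}. In the Boolean case a further term is needed.

\begin{theorem}\label{thm:rare}
If $\theta_k\leq1/2$ for every $k$, then
\begin{align}\label{eq:rare}
d_{W^1}(\bm\mu^\uplus,\Pi_\lambda^\uplus)\leq\frac2{1+\lambda}\sum_{k=1}^n\theta_k^2+e_1+\sqrt{2e_2}.
\end{align}
For every $0<h\leq1/2$ there is a sequence of tuples of measures on $[0,2]$, with $\lambda=1$, $e_1=2h^2$, $e_2=4h^2$ and $\sum_k\theta_k^2\to0$, along which
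\[
\liminf d_{W^1}(\bm\mu^\uplus,\Pi_1^\uplus)\geq\tfrac14\sqrt{2e_2}.
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:ineq}}\label{sec:proofineq}
By dilation we may assume that $R=1$. Then $\bm\mu^\circledast$ and $\bm\nu^\circledast$ are supported in $[-5,5]$, by Lemma \ref{lem:support}. In view of Lemma \ref{lem:rio}, inequality \eqref{eq:main} will follow from
\begin{align}\label{eq:goal}
Z_r(\bm\mu^\circledast,\bm\nu^\circledast)\leq Cp^2\Delta_p.
\end{align}
We prove \eqref{eq:goal} in Steps I--IV and \eqref{eq:endpoint} in Step V.\\

\noindent\textit{Step I: moving the atoms of one factor}\\
Let $\rho$ be a finitely supported probability measure. Let $w_i$ be finitely many positive weights with sum one, and let $t_i=t_i(s)$ be affine functions of $s\in[0,1]$ with slopes $v_i$. Put
\[
\mu^s:=\sum_iw_i\delta_{t_i(s)},\qquad\gamma^s:=\mu^s\uplus\rho.
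\]
We use the Boolean model with $H_1=\ell^2(w)$ and $H_2=L^2(\rho)$, where $\Omega$ is the constant function $1$. Let $A_s$ be multiplication by $(t_i(s))$ on $H_1$, and let $B$ be multiplication by the variable on $H_2$. Then $X_s:=A_s+B$ is a real symmetric matrix with law $\gamma^s$. If $Q$ is the projection onto $H_1$, then $QB\psi=\langle\psi,B\Omega\rangle\Omega$ for every $\psi\in H$, and so
\begin{align}\label{eq:QX}
(QX_s\psi)_i=t_i\,(Q\psi)_i+\langle\psi,B\Omega\rangle.
\end{align}

Let $E_x$ be the spectral projections of $X_s$, and define the real signed measure
\[
\eta^s:=\sum_x\langle E_x\Omega,B\Omega\rangle\,\delta_x.
\]
By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:etamass}
\|\eta^s\|\leq\sum_x\|E_x\Omega\|\,\|E_xB\Omega\|\leq\|B\Omega\|=m_2[\rho]^{1/2}.
\end{align}
Taking $\psi=E_x\Omega$ in \eqref{eq:QX} gives
\[
(x-t_i)(QE_x\Omega)_i=\eta^s[\{x\}].
\]
In particular, no $t_i$ lies in $\supp\eta^s$. Moreover, if $g$ is a real function and $\psi=\sum_{x\in\supp\eta^s}g(x)E_x\Omega$, then $(Q\psi)_i=\int g(x)(x-t_i)^{-1}\eta^s(dx)$. Since $\|Q\psi\|\leq\|\psi\|$, we obtain the two-weight inequality
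\begin{align}\label{eq:twoweight}
\int\Big|\int\frac{g(x)}{x-t}\,\eta^s(dx)\Big|^2\mu^s(dt)\leq\int g^2\,d\gamma^s.
\end{align}

Next, let $z$ be real and large, and take $\psi=(z-X_s)^{-1}\Omega$ in \eqref{eq:QX}. This gives $(z-t_i)(Q\psi)_i=1+\int(z-x)^{-1}\eta^s(dx)$. Differentiating the resolvent, we get
\[
\frac d{ds}G_{\gamma^s}(z)=\Big\langle\frac{dA_s}{ds}\psi,\psi\Big\rangle
=\sum_i\frac{w_iv_i}{(z-t_i)^2}\Big(1+\int\frac{\eta^s(dx)}{z-x}\Big)^2.
\]
By \eqref{eq:ddres}, this is the case $f=f_z$ of the formula
\begin{align}\label{eq:derivative}
\frac d{ds}\int f\,d\gamma^s=\sum_iw_iv_i\,\Psi_s(t_i(s)),
\end{align}
where
\begin{align}\label{eq:Psi}
\Psi_s(t):=f'(t)+2\int f[t,t,x]\,\eta^s(dx)+\iint f[t,t,x,y]\,\eta^s(dx)\,\eta^s(dy).
\end{align}
Expanding in powers of $1/z$ proves \eqref{eq:derivative} for polynomials. A smooth $f$ is a $C^3$-limit of polynomials on a compact interval containing all the points involved. By \eqref{eq:HG} and \eqref{eq:etamass}, the right-hand sides then converge uniformly in $s$. Hence \eqref{eq:derivative} holds for every smooth $f$.\\

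\noindent\textit{Step II: two Boolean factors}\\
We claim that for all $\mu,\nu,\rho\in\mathcal{P}_c(\R)$,
\begin{align}\label{eq:twofactors}
Z_r(\mu\uplus\rho,\nu\uplus\rho)\leq2\big(1+4p\,m_2[\rho]^{1/(2p)}\big)^2\,d_{W^p}(\mu,\nu).
\end{align}
Fix $f\in\mathcal F_r$. By \eqref{eq:norm}, the integrals of $f$ against these convolutions are continuous under $d_{W^\infty}$-approximation of the factors. We may thus assume that $\mu,\nu,\rho$ are finitely supported. Let $\sum_iw_i\delta_{(x_i,y_i)}$ be an optimal coupling of $\mu$ and $\nu$, and apply Step I with $t_i(s)=x_i+s(y_i-x_i)$. Then $\sum_iw_i|v_i|^p=d_{W^p}(\mu,\nu)^p$.

Put $\beta:=1-1/p$, so that $r=3-2\beta$. For $x,y\neq t$ we have
\begin{align}\label{eq:kernel}
|f[t,t,x]|\leq2|x-t|^{-\beta},\qquad
|f[t,t,x,y]|\leq2|x-t|^{-\beta}|y-t|^{-\beta}.
\end{align}
To check this, let $a=|x-t|$ and $b=|y-t|$. If $a\geq1$, then $|f[t,t,x]|\leq2/a$ by \eqref{eq:dd}. If $a<1$, then $|f[t,t,x]|$ is at most $1/2$ when $\ell=2$, and at most $a^{\alpha-1}=a^{1-2\beta}$ when $\ell=1$. In each case the first bound follows. For the second bound we may assume that $a\leq b$. When $\ell=2$ we have $\alpha=1-2\beta$, and \eqref{eq:HG} gives
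\[
|f[t,t,x,y]|=\frac{|f[t,x,y]-f[t,x,t]|}{b}\leq b^{-2\beta}\leq(ab)^{-\beta}.
\]
When $\ell=1$ we have $\alpha=2-2\beta$, and \eqref{eq:dd} and \eqref{eq:HG} give
\[
|f[t,t,x,y]|\leq\frac{2a^\alpha}{ab}\leq2(ab)^{\alpha/2-1}=2(ab)^{-\beta}.
\]
This proves \eqref{eq:kernel}.

Set $I_s(t):=\int|x-t|^{-\beta}\,|\eta^s|(dx)$. By \eqref{eq:Psi} and \eqref{eq:kernel}, on the support of $\mu^s$,
\[
|\Psi_s|\leq1+4I_s+2I_s^2\leq2(1+I_s)^2.
\]
Inequality \eqref{eq:twoweight} allows us to apply Lemma \ref{lem:potential}. Together with \eqref{eq:etamass}, it yields
\[
\|\Psi_s\|_{L^{1/\beta}(\mu^s)}\leq2\big(1+\|I_s\|_{L^{2/\beta}(\mu^s)}\big)^2\leq2\big(1+4p\,m_2[\rho]^{1/(2p)}\big)^2.
\]
The exponent $1/\beta$ is conjugate to $p$. We apply H\"older's inequality in \eqref{eq:derivative} and integrate over $s\in[0,1]$ to obtain \eqref{eq:twofactors}.\\

\noindent\textit{Step III: the Boolean case}\\
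Let $\rho_k:=\nu_1\uplus\cdots\uplus\nu_{k-1}\uplus\mu_{k+1}\uplus\cdots\uplus\mu_n$, where an empty convolution is $\delta_0$. Since both tuples lie in $\mathcal T_1$, we have $|m_1[\rho_k]|\leq3$ and $\Var[\rho_k]\leq2$, so $m_2[\rho_k]\leq11$. By \eqref{eq:twofactors},
\[
Z_r(\bm\mu^\uplus,\bm\nu^\uplus)\leq\sum_{k=1}^nZ_r(\mu_k\uplus\rho_k,\nu_k\uplus\rho_k)\leq Cp^2\Delta_p.
\]

\noindent\textit{Step IV: the monotone case}\\
We first show that for $\gamma,\gamma',\xi\in\mathcal{P}_c(\R)$,
\begin{align}\label{eq:right}
Z_r(\gamma\mon\xi,\gamma'\mon\xi)\leq Z_r(\gamma,\gamma').
\end{align}
Let $\xi^a:=\delta_a\uplus\xi$ and $Tf(a):=\int f\,d\xi^a$. This is the Aleksandrov operator of $\xi$. By \eqref{eq:mixture}, it suffices to prove that $T\mathcal F_r\subseteq\mathcal F_r$. From $G_{\xi^a}=1/(F_\xi-a)$ we get $\partial_a^jG_{\xi^a}=j!\,G_{\xi^a}^{j+1}$. By \eqref{eq:HG} and \eqref{eq:ddres}, this is the case $f=f_z$ of
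\begin{align}\label{eq:T}
(Tf)^{(j)}(a)=\E\big[f^{(j)}(\Lambda_0U_0^a+\cdots+\Lambda_jU_j^a)\big],
\end{align}
where the $U_i^a$ have law $\xi^a$ and are independent of each other and of $\Lambda$. As in Step I, the formula extends to polynomials and then to all smooth $f$.

It follows that $\|(Tf)^{(j)}\|_\infty\leq\|f^{(j)}\|_\infty$. The case $j=1$ and Kantorovich duality give $d_{W^1}(\xi^a,\xi^b)\leq|a-b|$. Choose the pairs $(U_i^a,U_i^b)$ to be independent optimal couplings. For $f\in\mathcal F_r$, formula \eqref{eq:T} and Jensen's inequality give
\[
|(Tf)^{(\ell)}(a)-(Tf)^{(\ell)}(b)|\leq\Big(\E\sum_{i=0}^\ell\Lambda_i|U_i^a-U_i^b|\Big)^\alpha\leq|a-b|^\alpha.
\]
This proves \eqref{eq:right}.

Now let $\chi_k:=\nu_1\mon\cdots\mon\nu_{k-1}$ and $\xi_k:=\mu_{k+1}\mon\cdots\mon\mu_n$. Using \eqref{eq:right}, \eqref{eq:mixture} and \eqref{eq:twofactors} in turn, we get
\begin{align*}
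Z_r(\chi_k\mon\mu_k\mon\xi_k,\ \chi_k\mon\nu_k\mon\xi_k)
&\leq\int Z_r(\delta_a\uplus\mu_k,\delta_a\uplus\nu_k)\,\chi_k(da)\\
&\leq2\,d_{W^p}(\mu_k,\nu_k)\int(1+4p|a|^{1/p})^2\,\chi_k(da).
\end{align*}
Since $m_2[\chi_k]\leq2$, the last integral is at most $Cp^2$. Summing over $k$ proves \eqref{eq:goal} for $\mon$.\\

\noindent\textit{Step V: the endpoint}\\
We use the following theorem of Aleksandrov and Peller \cite{AP1}, in the form stated in \cite[Section 1]{AP2}. If $f$ is $1$-Lipschitz with $\|f\|_\infty\leq1$, and $X,Y$ are self-adjoint with $\|X-Y\|\leq\varepsilon\leq1$, then
\[
\|f(X)-f(Y)\|\leq C\varepsilon\big(1+\log(1/\varepsilon)\big).
\]
For measures on $[-5,5]$, the test functions in Kantorovich duality may be taken bounded by $5$. Hence \eqref{eq:norm} gives \eqref{eq:endpoint} when $\Delta_\infty\leq1$. When $\Delta_\infty>1$, it suffices to note that the left-hand side of \eqref{eq:endpoint} is at most $10$.\qed

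\subsection{Proof of Theorem \ref{thm:modulus}}
We begin with the upper bounds. Let $p<\infty$ and $r=1+2/p$. For measures on $[-5,5]$ we have $d_{W^q}\leq d_{W^r}$ if $q\leq r$, and $d_{W^q}^q\leq10^{q-r}d_{W^r}^r$ if $r<q<\infty$. Also $d_{W^\infty}\leq10$. So \eqref{eq:main} gives the required bound for every $q$. If $p=\infty$ and $q>1$, choose a finite $p_0\geq1$ with $1+2/p_0\leq q$ and use $\Delta_{p_0}\leq\Delta_\infty$. The remaining case is \eqref{eq:endpoint}.

For the lower bounds we construct tuples $(\delta_1,\mu)$ and $(\delta_1,\nu)$ in $\mathcal T_2$. Dilation by $1/2$ takes them into $\mathcal T_1$. By \eqref{eq:mixture}, the same examples serve for both convolutions. Since the modulus is nondecreasing, it is enough to consider small $\varepsilon$.\\

\noindent\textit{Step I: the exponent $1/q$}\\
For $1/2\leq b\leq1$, the measure $\delta_1\uplus\frac12(\delta_{-b}+\delta_b)$ has $F$-transform $z-1-b^2/z$. It consists of a negative atom and an atom in $(1,\infty)$, and the latter has mass
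\[
\frac12+\frac1{2\sqrt{1+4b^2}}.
\]
The derivative of this expression is at most $-1/6$ on $[1/2,1]$. Take $b=1$ and $b=1-\varepsilon$. The two factors are at distance $\varepsilon$ in every $d_{W^p}$, while any coupling of the two convolutions moves a mass of at least $\varepsilon/6$ by at least $1$. Their $d_{W^q}$-distance is therefore at least $(\varepsilon/6)^{1/q}$.\\

\noindent\textit{Step II: the exponent $p/(p+2)$}\\
For small $h>0$ and $v\in\{0,1\}$, let $b=1-vh$ and $\mu_{h,v}:=(1-h^2)\delta_0+h^2\delta_b$. Then $d_{W^p}(\mu_{h,0},\mu_{h,1})\leq h^{1+2/p}$, and
\begin{align}\label{eq:twopoint}
K_{(1-h^2)\delta_0+h^2\delta_b}(z)=\frac{h^2bz}{z-(1-h^2)b}.
\end{align}
The image of $\delta_1\uplus\mu_{h,v}$ under $x\mapsto(x-1)/h$ has $F$-transform
\[
\frac1hF_{\delta_1\uplus\mu_{h,v}}(1+hz)=z-\frac{b(1+hz)}{z+v+hb}\ \longrightarrow\ z-\frac1{z+v}\qquad(h\to0).
\]
The limits for $v=0$ and $v=1$ are the $F$-transforms of two different probability measures. Since $d_{W^1}$ is lower semicontinuous under weak convergence,
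\[
d_{W^q}(\delta_1\uplus\mu_{h,0},\delta_1\uplus\mu_{h,1})\geq d_{W^1}(\delta_1\uplus\mu_{h,0},\delta_1\uplus\mu_{h,1})\geq ch
\]
for small $h$. We take $h=\varepsilon^{p/(p+2)}$. Together with Step I, this settles every pair except $(\infty,1)$.\\

\noindent\textit{Step III: the logarithm}\\
We build an example with $N$ separated scales, each of which contributes a constant to the derivative \eqref{eq:derivative}. Let $M\geq10$ be an absolute constant to be fixed below, and let $N\geq2$. The constants in $O(\cdot)$ are absolute. For $\sigma\in\{-1,1\}^N$, set
\[
x_\sigma:=\sum_{j=1}^N\sigma_jM^{-j},\qquad y_\sigma:=\sum_{j=1}^N(-1)^j\sigma_jM^{-j},
\]
and let $\gamma$ be the uniform distribution on the points $x_\sigma$. Put $f(x_\sigma):=y_\sigma$. If $\sigma$ and $\sigma'$ first differ at the index $j$, then $|x_\sigma-x_{\sigma'}|\geq M^{-j}$ and
\begin{align}\label{eq:slopes}
f[x_\sigma,x_{\sigma'}]=(-1)^j+O(1/M).
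\end{align}
Set $f=0$ outside $(-1,1)$. Between consecutive points $x<x'$ of $\supp\gamma\cup\{-1,1\}$, let
\[
f(u):=f(x)+\big(f(x')-f(x)\big)\,\varphi\Big(\frac{u-x}{x'-x}\Big),
\]
where $\varphi$ is a fixed smooth function equal to $0$ near $0$ and to $1$ near $1$. Then $f$ is smooth and compactly supported, $f'=0$ on $\supp\gamma$, and $\|f^{(k)}\|_\infty\leq CM^{(k-1)N}$ for $1\leq k\leq4$. In particular,
\begin{align}\label{eq:fbounds}
\|f'\|_\infty\leq C,\qquad\int\zeta^2|\widehat f(\zeta)|\,d\zeta\leq CM^{3N}.
\end{align}

Let $\mu:=\delta_{-1}\uplus\gamma$, so that $\delta_1\uplus\mu=\gamma$. This measure has mean $-1$, and the Boolean model shows that it has finite support contained in $[-10/9,1/9]$. Since $F_\mu=F_\gamma+1$, every solution $t$ of
\[
S(t):=\int\frac{\gamma(dx)}{x-t}=1
\]
is an atom of $\mu$, with mass
\[
\mu[\{t\}]=\frac1{F_\gamma'(t)}=\Big(\int\frac{\gamma(dx)}{(x-t)^2}\Big)^{-1}.
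\]
We apply Step I of Section \ref{sec:proofineq} with $\mu^0=\mu$ and $\rho=\delta_1$. Here $B\Omega=\Omega$, so $\eta^0=\gamma$. Inserting \eqref{eq:dd} into \eqref{eq:Psi}, we find that whenever $S(t)=1$,
\begin{align}\label{eq:Psi0}
\Psi_0(t)=\iint\frac{f[x,y]}{(x-t)(y-t)}\,\gamma(dx)\,\gamma(dy).
\end{align}

Fix $1\leq j<N$ and a prefix $(\sigma_1,\dots,\sigma_{j-1})$. Let $D_\pm$ be the set of points $x_\sigma$ with this prefix and with $\sigma_j=\pm1$, and let $\gamma_\pm$ be the uniform distribution on $D_\pm$. Write $h=M^{-j}$ and $t_0=\sum_{i<j}\sigma_iM^{-i}$. Each of the sets $D_\pm$ has $\gamma$-mass $2^{-j}$ and consists of points $t_0\pm h+O(h/M)$.

Consider $t=t_0+vh$ with $|v|\leq1/2$. The points whose index first departs from the prefix at position $i<j$ have total mass $2^{-i}$ and lie at distance at least $M^{-i}$ from $t$. Hence, for $k=1,2$,
\begin{align}\label{eq:outside}
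\int_{\R\setminus(D_+\cup D_-)}\frac{\gamma(dx)}{|x-t|^k}\leq\sum_{i<j}2^{-i}M^{ki}=O\big(2^{-j}h^{-k}/M\big).
\end{align}
Since also $2^jh\leq2/M$, we obtain
\[
2^jh\,(S(t)-1)=\frac1{1-v}-\frac1{1+v}+O(1/M).
\]
For large $M$, the intermediate value theorem gives a solution of $S(t)=1$ with $v=O(1/M)$. It lies in the gap between $D_-$ and $D_+$, so different choices of $j$ and of the prefix give different atoms of $\mu$. At this atom, \eqref{eq:outside} shows that
\[
\mu[\{t\}]=2^{j-1}h^2\big(1+O(1/M)\big),\qquad
\Big\|\,2^jh\,\frac{\gamma(dx)}{x-t}-(\gamma_+-\gamma_-)\Big\|=O(1/M).
\]
By \eqref{eq:slopes}, $|f[x,y]|\leq1+O(1/M)$ for $x,y\in\supp\gamma$. Thus \eqref{eq:Psi0} becomes
\[
\mu[\{t\}]\,\Psi_0(t)=2^{-j-1}\Big(\iint f[x,y]\,d(\gamma_+-\gamma_-)^{\otimes2}+O(1/M)\Big).
\]
On $D_+\times D_-$ we have $(-1)^jf[x,y]=1+O(1/M)$. Two independent samples from $\gamma_+$ first differ at the index $j+1$ with probability $1/2$, and in that event $(-1)^jf[x,y]=-1+O(1/M)$. Therefore $(-1)^j\iint f[x,y]\,d\gamma_+^{\otimes2}\leq O(1/M)$, and the same holds for $\gamma_-$. Fixing $M$ large enough, we conclude that
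\[
(-1)^j\mu[\{t\}]\,\Psi_0(t)\leq2^{-j-1}\big(-2+O(1/M)\big)\leq-2^{-j-1}.
\]
There are $2^{j-1}$ prefixes for each $j$, and so
\begin{align}\label{eq:scales}
\int|\Psi_0|\,d\mu\geq\frac{N-1}4.
\end{align}

Now let $\mu^s$ be obtained from $\mu$ by moving each atom $t$ to $t+s\operatorname{sgn}\Psi_0(t)$, and put $\Phi(s):=\int f\,d(\delta_1\uplus\mu^s)$. By \eqref{eq:derivative} and \eqref{eq:scales}, $\Phi'(0)\geq(N-1)/4$. We have $\Phi(s)=\langle f(X_0+sV)\Omega,\Omega\rangle$ with $\|V\|\leq1$, and Duhamel's formula gives $\|\partial_s^2e^{i\zeta(X_0+sV)}\|\leq\zeta^2$. By Fourier inversion and \eqref{eq:fbounds}, $|\Phi''|\leq CM^{3N}$.

Given a small $\varepsilon$, let $N$ be the largest integer with $M^{3N}\varepsilon\leq1$. Then
\[
\Phi(\varepsilon)-\Phi(0)\geq\varepsilon\Big(\frac{N-1}4-C\Big)\geq c\,\varepsilon\log(1/\varepsilon).
\]
Since $\|f'\|_\infty\leq C$, it follows that $d_{W^1}(\delta_1\uplus\mu,\delta_1\uplus\mu^\varepsilon)\geq c\,\varepsilon\log(1/\varepsilon)$. Finally, $d_{W^\infty}(\mu,\mu^\varepsilon)\leq\varepsilon$, and both $(\delta_1,\mu)$ and $(\delta_1,\mu^\varepsilon)$ belong to $\mathcal T_2$.\qed

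\subsection{Proof of Theorem \ref{thm:rare}}
\mbox{}\\
\noindent\textit{Step I: the upper bound}\\
Let $\pi_k:=(1-\theta_k)\delta_0+\theta_k\delta_1$ and $\bm\pi:=(\pi_1,\dots,\pi_n)$. By \cite[Theorem 3.1]{GJ},
\[
d_{W^1}(\bm\pi^\uplus,\Pi_\lambda^\uplus)\leq\frac2{1+\lambda}\sum_{k=1}^n\theta_k^2.
\]
It therefore suffices to show that $d_{W^1}(\bm\mu^\uplus,\bm\pi^\uplus)^2\leq e_1^2+2e_2$.

We use the Boolean model with $H_k=L^2(\mu_k)$. Let $Y_k$ and $V_k$ be multiplication by $\mathbf 1_{\{x=1\}}$ and $x\mathbf 1_{\{x\neq1\}}$ on $H_k$. Put $Y=\sum_kY_k$, $V=\sum_kV_k$ and $X=Y+V$. Then $X$ has law $\bm\mu^\uplus$ and $Y$ has law $\bm\pi^\uplus$. For each $k$ with $\theta_k>0$, let
\[
\psi_k:=\frac{\mathbf 1_{\{x=1\}}-\theta_k}{\sqrt{\theta_k(1-\theta_k)}}\in H_k\ominus\mathbb C\Omega.
\]
These vectors and $\Omega$ form an orthonormal basis of a subspace $L$. This subspace contains the range of $Y$, so it is invariant under $Y$.

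Let $f$ be $1$-Lipschitz. If $\psi\in L$ and $Y\psi=y\psi$, the spectral theorem gives
\[
\|(f(X)-f(Y))\psi\|=\|(f(X)-f(y))\psi\|\leq\|(X-y)\psi\|=\|V\psi\|.
\]
We square and sum over an orthonormal eigenbasis of $L$, as in the usual proof of the Lipschitz estimate in the Hilbert--Schmidt norm. Since that norm does not depend on the basis,
\[
|\langle(f(X)-f(Y))\Omega,\Omega\rangle|^2\leq\big\|V|_L\big\|_{\mathrm{HS}}^2=\|V\Omega\|^2+\sum_k\|V\psi_k\|^2.
\]
The component of $V\Omega$ along $\Omega$ has norm at most $e_1$, and the remaining components of the vectors $V_k\Omega$ are mutually orthogonal. Hence $\|V\Omega\|^2\leq e_1^2+e_2$. Moreover,
\[
V\psi_k=V_k\psi_k=-\sqrt{\frac{\theta_k}{1-\theta_k}}\;V_k\Omega,
\]
so $\sum_k\|V\psi_k\|^2\leq e_2$ because $\theta_k\leq1/2$. Kantorovich duality completes the proof of \eqref{eq:rare}.\\

\noindent\textit{Step II: the lower bound}\\
Take $n\geq2$ Bernoulli measures with success probability $1/n$, together with the measure $(1-h^2)\delta_0+h^2\delta_2$. Then $\lambda=1$, $e_1=2h^2$, $e_2=4h^2$ and $\sum_k\theta_k^2=1/n$. By the two-point formula \eqref{eq:twopoint}, the Boolean convolutions converge weakly, as $n\to\infty$, to the measure $\gamma$ with
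\[
F_\gamma(z)=z-\frac z{z-1}-\frac{2h^2z}{z-2+2h^2}
=\frac{z\big((z-2)^2-2h^2\big)}{(z-1)(z-2+2h^2)}.
\]
Its atoms are $0$ and $2\pm\sqrt2\,h$, and $\gamma[\{0\}]=(1-h^2)/(2-h^2)\leq1/2$. Thus at least half of its mass lies at distance $\sqrt2\,h$ from $\supp\Pi_1^\uplus=\{0,2\}$. It follows that
\[
d_{W^1}(\gamma,\Pi_1^\uplus)\geq\frac h{\sqrt2}=\frac14\sqrt{2e_2},
\]
and lower semicontinuity gives the claim.\qed

\appendix

\section{Technical lemmas}

\begin{lemma}\label{lem:support}
If $\bm\mu\in\mathcal T_1$, then $\bm\mu^\uplus$ and $\bm\mu^\mon$ are supported in $[-5,5]$.
\end{lemma}

\begin{proof}
Put $a_k:=m_1[\mu_k]+\Var[\mu_k]$, and note that $\sum_{j\geq k}a_j\leq3$ for every $k$. By \eqref{eq:nevanlinna}, $K_{\mu_k}$ is analytic and real on $[2,\infty)$, and at most $a_k$ there. Let $x>5$. Then $F_{\bm\mu^\uplus}(x)\geq x-3$, and backward induction on $k$ gives
\[
F_{\mu_k}\circ\cdots\circ F_{\mu_n}(x)\geq x-\sum_{j\geq k}a_j>2.
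\]
In both cases the Cauchy transform extends analytically across $(5,\infty)$ with real values, so this interval has no mass. The interval $(-\infty,-5)$ is handled by reflection.
\end{proof}

The next lemma is a variant of Rio's comparison between transport and Zolotarev distances \cite{Ri}. We include a proof because our test functions must also have bounded lower derivatives.

\begin{lemma}\label{lem:rio}
If $\mu,\nu$ are probability measures on $[-5,5]$ and $1<r\leq3$, then
\[
d_{W^r}(\mu,\nu)^r\leq1536\,Z_r(\mu,\nu).
\]
\end{lemma}

\begin{proof}
Both sides are continuous for $d_{W^\infty}$, so we may assume that the supports are finite. Consider the maximal intervals $J=[a,b)$ on which the step function $u\mapsto\mu((-\infty,u])-\nu((-\infty,u])$ has a constant nonzero sign $s_J$. Define
\[
g(u):=s_J\Big(\frac{(u-a)(b-u)}{b-a}\Big)^{r-1}\quad\text{for }u\in J,
\]
set $g=0$ elsewhere, and let $f$ be a primitive of $g$.

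On $J$ we have $g(u)=s_J|J|^{r-1}\phi((u-a)/|J|)$, where $\phi(v)=(v(1-v))^{r-1}$. The function $\phi^{(\ell-1)}$ is $\alpha$-H\"older on $[0,1]$ with constant at most $6$, and both $\phi$ and $\phi^{(\ell-1)}$ vanish at $0$ and $1$. Hence $f^{(\ell)}=g^{(\ell-1)}$ is $\alpha$-H\"older on $\R$ with constant at most $12$. Since $|J|\leq10$, we also have $|g|\leq7$, and $|g'|\leq5$ when $\ell=2$. The mollifications of $f/12$ thus belong to $\mathcal F_r$, and
\[
\int f\,d\nu-\int f\,d\mu\leq12\,Z_r(\mu,\nu).
\]

Let $(U,V)$ be the quantile coupling of $\mu$ and $\nu$. If $U<V$, then $[U,V)$ lies in a single interval $J$ with $s_J=1$. If $V<U$, then $[V,U)$ lies in a single interval with $s_J=-1$. On the middle half of this segment, $|g|\geq(|U-V|/8)^{r-1}$. In both cases $f(V)-f(U)\geq|U-V|^r/128$, and it remains to take expectations.
\end{proof}

The last lemma turns the two-weight inequality into a bound for Riesz potentials.

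\begin{lemma}\label{lem:potential}
Let $\mu,\gamma$ be finitely supported probability measures, and let $\eta$ be a finitely supported signed measure whose support is disjoint from that of $\mu$. Assume that for every real function $g$,
\[
\int\Big|\int\frac{g(x)}{x-t}\,\eta(dx)\Big|^2\mu(dt)\leq\int g^2\,d\gamma.
\]
Let $1\leq p<\infty$, $\beta=1-1/p$ and $I(t)=\int|x-t|^{-\beta}\,|\eta|(dx)$. Then
\[
\|I\|_{L^{2/\beta}(\mu)}\leq4p\,\|\eta\|^{1/p}.
\]
\end{lemma}

\begin{proof}
The cases $p=1$ and $\eta=0$ are trivial, so we exclude them. For $0<u<\|\eta\|$ and $t\in\supp\mu$, let
\[
L_u(t):=\min\big\{L>0\ ;\ |\eta|([t-L,t+L])\geq u\big\}.
\]
We claim that
\begin{align}\label{eq:radius}
\|1/L_u\|_{L^2(\mu)}\leq4/u.
\end{align}
Let $\chi:(0,\|\eta\|)\to\R$ be a nondecreasing function that pushes Lebesgue measure forward to $|\eta|$. For $k\geq0$, let $\eta_k$ be the image under $\chi$ of Lebesgue measure on
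\[
\big(ku/4,(k+1)u/4\big)\cap(0,\|\eta\|).
\]
These are positive measures with sum $|\eta|$. We may therefore write $\eta_k=g_k\eta$ with $\sum_k|g_k|\leq1$.

Fix $t\in\supp\mu$ and put $L=L_u(t)$. Since $\eta$ has no mass at $t$, one of the intervals $[t-L,t)$ and $(t,t+L]$ has $|\eta|$-mass at least $u/2$. Its preimage under $\chi$ is an interval of length at least $u/2$, which contains $(ku/4,(k+1)u/4)$ for some $k$. The corresponding measure $\eta_k$ has mass $u/4$, lies on one side of $t$, and lies within distance $L$ of $t$. Consequently,
\[
\Big(\frac u{4L_u(t)}\Big)^2\leq\sum_k\Big|\int\frac{g_k(x)}{x-t}\,\eta(dx)\Big|^2.
\]
By hypothesis, the $\mu$-integral of the right-hand side is at most $\sum_k\int g_k^2\,d\gamma\leq1$. This proves \eqref{eq:radius}.

The map $u\mapsto L_u(t)$ is the quantile function of $|x-t|$ under $|\eta|$. Hence $I(t)=\int_0^{\|\eta\|}L_u(t)^{-\beta}\,du$. By Minkowski's inequality and \eqref{eq:radius},
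\[
\|I\|_{L^{2/\beta}(\mu)}\leq\int_0^{\|\eta\|}\|1/L_u\|_{L^2(\mu)}^\beta\,du\leq\int_0^{\|\eta\|}\Big(\frac4u\Big)^\beta du\leq4p\,\|\eta\|^{1/p}.\qedhere
\]
\end{proof}

\end{document}
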